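# Exact Virtual Adversarial Training Can Pull the Decision Boundary into the Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual adversarial training (*VAT*) has been explained as a method that pushes the decision boundary away from regions of high density. We prove that with three or more classes it can do the opposite.

We study gradient flow from zero for a linear softmax classifier on $K\ge3$ standard Gaussian clusters in $\mathbb R^d$, centred at the vertices of a regular simplex of radius $R\ge d^{1/4}$. There are $n$ balanced labels and unlimited unlabeled data. The perturbation radius satisfies $d^{c_0}R^2\sqrt{n/d}\le\epsilon\le R$ for a fixed $c_0>0$, and $d\to\infty$ with $K$ and the loss weights fixed.

With the exact adversarial direction, the boundary moves to the centre of every cluster and stays there, so the accuracy falls to chance. The same happens when the usual power iteration is run to convergence. With any fixed number of power iterations, the error is at all times exponentially small in $nR^4/d$. In particular, there are mixtures on which the crude direction needs one label per class and the exact direction needs at least $d^{1/2-o(1)}$ labels.

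## 1 Introduction

Semi-supervised learning tries to replace expensive labels with cheap unlabeled data. A widely used method is *VAT* (Miyato et al., 2019). It finds the small perturbation of each unlabeled input that changes the prediction most, and trains the classifier to resist that perturbation.

Kim, Choi and Kim (2019) explained its success through two results. First, under the *cluster assumption*, an ideal estimator that minimizes a 0-1 measure of invariance recovers the Bayes classifier on the clusters, with failure probability exponentially small in the number of labels. They interpret *VAT* as a differentiable version of this estimator. Second, in two-class logistic regression the adversarial direction points toward the decision boundary. On this basis they proposed a more accurate approximation of the direction, and a method called *FAT* that also uses the direction to generate bad samples.

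This account suggests that *VAT* should need few labels on well separated clusters, and that a more accurate adversarial direction should help. In this study we show that both suggestions can fail once there are three classes. Our example is a symmetric high-dimensional Gaussian mixture, learned by gradient flow from zero with a correctly specified linear model and unlimited unlabeled data. Under condition (A) below, we prove the following.

- With the exact direction, *VAT* falls to chance accuracy and never recovers. This remains true if the target prediction is also differentiated. It also holds for *FAT* with the exact direction, fixed loss weights and logits constrained to sum to zero.
- *VAT* with the converged power iteration fails in the same way.
- *VAT* with a fixed number of power iterations has error at most $(K-1)\exp\{-nR^4/(4(K-1)d)\}$ at every positive time.

Thus the guarantee for the ideal estimator does not extend to exact *VAT* training with constants independent of the dimension. Improving the adversarial direction all the way can multiply the number of labels required by $d^{1/2-o(1)}$.

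Section 2 reviews the methods and earlier theory. Section 3 gives the lower bound and explains its mechanism. Section 4 treats approximate directions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related works

### 2.1 *VAT* approach

Let $\hat p$ be the current classifier. The *exact* adversarial direction at $x$ is
$$r(x)\in\operatorname*{argmax}_{|r|\le\epsilon}D_{\rm KL}\big(\hat p(\cdot|x)\,\|\,\hat p(\cdot|x+r)\big).\tag{1}$$
*VAT* follows the negative gradient of
$$L+\lambda\,\mathbb E\,D_{\rm KL}\big(\hat p(\cdot|X)\,\|\,p(\cdot|X+r(X))\big)\tag{2}$$
with $\hat p$ and $r$ frozen. Here $L$ is the average cross-entropy on the labeled data. If the target $\hat p$ is differentiated too, as in *TRADES* (Zhang et al., 2019), we speak of *full-gradient VAT*.

In practice (1) is approximated by power iteration on the Hessian $H(x)$ of the divergence at $r=0$. Miyato et al. report that one iteration is enough. They also note that the converged iteration penalizes the top eigenvalue of $H(x)$.

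### 2.2 *FAT* approach

Kim et al. treat $x+\omega r(x)$, for some $\omega>0$, as a bad sample, and discard it if its largest class probability exceeds $1-\alpha$. For logits $z$, put $\pi_k=\exp(z_k)/(1+\sum_j\exp(z_j))$. They add to (2), with a weight $\lambda_b$, the losses
$$L^{\rm true}(z)=-\sum_k\pi_k\log\pi_k,\qquad L^{\rm fake}(z)=\log\Big(1+\sum_k\exp(z_k)\Big)$$
on the unlabeled inputs and the bad samples respectively. We let a discarded sample contribute zero.

### 2.3 Theory of learning with unlabeled data

Wei et al. (2021) give guarantees for minimizers of a consistency objective under an expansion assumption. Frei et al. (2022) show that gradient-based self-training improves a weak linear classifier on two-class mixtures. Neither result concerns the dynamics of (2). Țifrea et al. (2023) prove minimax lower bounds for two Gaussians. Our lower bound concerns specific algorithms on a statistically easy problem.

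Unlabeled data are known to hurt misspecified generative models (Cozman et al., 2003). Graph Laplacian methods can also degenerate (Nadler et al., 2009), including on particular three-class Gaussian mixtures (Mai and Couillet, 2018). The failure proved here has a different cause, the maximization in (1), and it disappears when that maximization is done crudely.

The closest geometric observation we know is by Panahi et al. (2026). For a regular-simplex Gaussian posterior, they find that the decision boundary can be a local minimum of the top singular value of the input-to-probability Jacobian. That is a property of a fixed classifier. We know of no earlier label lower bound for *VAT* training.

## 3 Investigation of *VAT* with the exact direction

### 3.1 Theoretical analysis

Fix $K\ge3$ and put $q=K-1$. Let $\mathcal H=\{z\in\mathbb R^K:\sum_kz_k=0\}$, let $P$ be the orthogonal projection onto $\mathcal H$, and let $v_k=\sqrt{K/q}\,P\mathbf e_k$. The $v_k$ are the unit vertices of a regular simplex. For a linear isometry $U:\mathcal H\to\mathbb R^d$, the data are
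$$Y\sim{\rm Unif}\{1,\dots,K\},\qquad X=\mu_Y+\xi,\qquad\mu_k=RUv_k,\qquad\xi\sim N(0,I_d),$$
with $\xi$ independent of $Y$. The labeled data $(x_i,y_i)_{i\le n}$ consist of $n/K$ independent draws from each class. Expectations over unlabeled data are taken under the law of $X$, as for the ideal estimator of Kim et al.

We assume that, for a fixed $c_0>0$,
$$R\ge d^{1/4},\qquad d^{c_0}R^2\sqrt{n/d}\le\epsilon\le R.\tag{A}$$
Each centre is at distance at least $R/\sqrt2$ from the Bayes boundary. For $\epsilon\le R/2$, the mass within distance $\epsilon$ of that boundary is therefore at most $K\exp(-R^2/50)$, so the *cluster assumption* holds in a strong form.

The classifier is ${\rm softmax}(Wx)$ with $W:\mathbb R^d\to\mathcal H$ linear, and ${\rm err}(W)$ is its misclassification probability. This model contains the true posterior. Requiring the logits to sum to zero is no restriction for *VAT*, but it is one for *FAT*.

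Let $A(z)=\log\sum_k\exp(z_k)$, and take all derivatives within $\mathcal H$. With $z=WX$ and $a=Wr$, each method has a gradient flow of the form
$$\frac{dW}{dt}=-\nabla L(W)-\mathbb E\big[g\,X^\top+h\,r^\top\big],\qquad W(0)=0.\tag{3}$$

- For *VAT*, $g=h=\lambda(\nabla A(z+a)-\nabla A(z))$.
- Full-gradient *VAT* subtracts $\lambda\nabla^2A(z)a$ from this $g$.
- *FAT* adds $\lambda_b(\nabla L^{\rm true}(z)+\mathbb I\,\nabla L^{\rm fake}(z+\omega a))$ to the $g$ of *VAT*, and adds $\lambda_b\omega\,\mathbb I\,\nabla L^{\rm fake}(z+\omega a)$ to $h$. Here $\mathbb I$ indicates that the bad sample is kept.

The constants $\lambda,\omega>0$, $\lambda_b\ge0$ and $0<\alpha<1-1/K$ are fixed. A *training path* is a locally absolutely continuous $W$ that satisfies (3) for almost every $t$. Ties may be broken by any measurable rule, possibly random, that depends on $x$ only through $Wx$. When $W$ has rank below $q$, any $|r|\le\epsilon$ is allowed. Thus (3) is read as a differential inclusion, and our results hold for all of its solutions.

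**Proposition 1.** *Assume (A), and use the exact direction (1) in VAT, full-gradient VAT or FAT as specified above. There is a constant $C$ such that, with probability $1-o(1)$ as $d\to\infty$, every training path satisfies*
$$\sup_{t\ge C/\epsilon^2}\ \max_k\ {\rm dist}\big(\mu_k,\ker W(t)\big)=o(1),\qquad\sup_{t\ge C/\epsilon^2}\Big|{\rm err}(W(t))-\Big(1-\frac1K\Big)\Big|=o(1).\tag{4}$$

The subspace $\ker W$ is the part of the decision boundary where all $K$ classes tie. By (4), it passes within $o(1)$ of every cluster centre. The laws of $WX$ in the $K$ classes are then within $o(1)$ in total variation, so no post-processing of the logits can repair the classifier.

### 3.2 Interpretation

We describe the mechanism informally. In high dimension a small $W$ fits the labeled data. Predictions on fresh inputs can then be accurate while their probabilities are close to uniform. For small $z$ and $a$, the divergence in (1) is
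$$\frac1{2K}\Big(|a|^2+\frac13\sum_ka_k^3+\sum_kz_ka_k^2+\cdots\Big).$$

Penalizing the first term equalizes the singular values of $W$, after which that term prefers no direction. The second term makes $a$ point to a vertex $v_k$. The third term selects the vertex of the class that is *already predicted*.

The adversarial point is therefore more confident than $x$. *VAT* lowers its confidence, and in a linear model this lowers the confidence on the whole cluster. The process ends when the cluster is centred on the tie. For $K=2$ the second and third terms vanish on $\mathcal H$, which is why a two-class analysis does not show this effect.

The main difficulty in the proof is that the selected vertex reacts to very small differences between singular values. We must control these differences and the cluster centres together, for all time.

## 4 Approximations of the adversarial direction

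For an integer $J\ge1$, the *$J$-step direction* is $\epsilon H(x)^J\xi'/|H(x)^J\xi'|$, where $\xi'$ is an independent standard Gaussian vector. The *converged direction* is $\epsilon$ times a dominant unit eigenvector of $H(x)$, with a fair random sign. The expectation in (3) includes this randomness.

**Proposition 2.** *Assume (A) and consider VAT in the setting of Section 3.1. With probability $1-o(1)$ as $d\to\infty$, the following hold for every training path.*

*(a) With the converged direction, (4) holds.*

*(b) With the $J$-step direction for a fixed $J$,*
$$\sup_{t>0}\ {\rm err}(W(t))\le q\exp\Big(-\frac{nR^4}{4qd}\Big).\tag{5}$$

All paths leave the origin in the direction $-\nabla L(0)$. This is the supervised rule that picks the labeled class mean having the largest inner product with $x$. Letting $t\downarrow0$ in (5) shows that this rule obeys the same bound. So when $nR^4/d\to\infty$, the paths of Proposition 1 begin almost perfect and then lose their accuracy.

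**Corollary.** *In the same setting, let $R=d^{1/4}\log d$ and $\epsilon=R/2$, and fix $c\in(0,1/2)$. With probability $1-o(1)$, one-step VAT with one label per class has error $o(1)$ at all positive times. For any balanced sample size $n\le d^{1/2-c}$, with probability $1-o(1)$, the methods of Propositions 1 and 2(a) have error $1-1/K+o(1)$ at all times $t\ge C/\epsilon^2$.*

Indeed, (A) holds with $c_0=c/3$ for large $d$.

## 5 Conclusion

On high-dimensional simplex mixtures with at least three classes, and under (A), exact *VAT* started from zero pulls a linear decision boundary into the centre of every cluster. A fixed number of power iterations avoids this. The usual one-step approximation can therefore be essential for accuracy as well as for speed.

The lower bound concerns training paths. It does not concern global minimizers, and early stopping avoids it. We have not treated radii below the range in (A), nonlinear networks, or *VAT* with an added softmax entropy penalty. The rule of Kim et al. that chooses the better of the two signs of the eigenvector lies between the two failing directions studied here, and our proof does not cover it.

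## 6 Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The constants $c,C$, and those in $O(\cdot)$, depend only on $K$, $c_0$ and the fixed tuning constants. All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform over time and over paths. We take $d$ large, and differential relations hold almost everywhere.

### 6.1 Two geometric lemmas

Put $c_K=(K-2)/\sqrt{Kq}>0$. Direct calculation gives
$$\langle v_j,v_k\rangle=-\tfrac1q\ \ (j\ne k),\qquad\sum_kv_kv_k^\top=\tfrac KqI,\qquad P(v_k\circ v_k)=c_Kv_k.$$
Let $\mathcal S$ be the space of traceless symmetric operators on $\mathcal H$. For $z\in\mathcal H$, put $[z]=P\,{\rm diag}(z)P\in\mathcal S$. Then $u^\top[z]u=\langle z,u\circ u\rangle$ for $u\in\mathcal H$, and $|[z]|^2=(1-2/K)|z|^2$.

**Lemma 1.** *(a) On the unit sphere of $\mathcal H$, the maximum of $\sum_ku_k^3$ is $c_K$, attained only at $v_1,\dots,v_K$.*

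*(b) If $B\in\mathcal S$, $\eta>0$, $0<\delta\le1$ and $|B|\ge\delta\eta$, then*
$$\max_{|u|=1}\Big(u^\top Bu+\frac\eta3\sum_ku_k^3\Big)\ge\frac\eta3c_K+c\,\delta|B|.$$

**Proof.** Part (a) is the classical bound on sample skewness (Wilkins, 1944). At a critical point all coordinates solve one quadratic equation, so they take two values. If $j$ of them are positive, the sum of cubes is $(K-2j)/\sqrt{Kj(K-j)}$, which is largest only for $j=1$.

For (b), put $\bar B=B/|B|$ and let $u^{(k)}$ be the normalization of $v_k+t\bar Bv_k$. Since $\sum_kv_k^\top\bar Bv_k=0$,
$$\sum_ku^{(k)\top}\bar Bu^{(k)}=2t\sum_k\big(|\bar Bv_k|^2-(v_k^\top\bar Bv_k)^2\big)+O(t^2).$$
The sum on the right vanishes only if every $v_k$ is an eigenvector. No two $v_k$ are orthogonal, so $\bar B$ would then be scalar, which is impossible. By compactness the sum is at least $c$.

By (a), the sum of cubes at $u^{(k)}$ is $c_K-O(t^2)$. Averaging over $k$ shows that the maximum is at least $\eta c_K/3+ct|B|-Ct^2(|B|+\eta)$. Take $t$ to be a small constant times $\delta$. ∎

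**Lemma 2.** *Let $N$ be standard Gaussian on $\mathcal H$ and let $\psi(y)=\max_k\langle v_k,y\rangle$. Define either*
$$\Psi(y)=\mathbb E[\psi(y+N)-\psi(N)]\ \text{ on }\mathcal H,\qquad\text{or}\qquad\Psi(y)=\mathbb E[\lambda_{\max}(y+[N])-\lambda_{\max}([N])]\ \text{ on }\mathcal S.$$
*Then $\Psi\ge0$, and for each $\zeta>0$ there is $c_\zeta>0$ with $\Psi(y)\ge c_\zeta|y|$ whenever $|y|\ge\zeta$.*

**Proof.** In the first case let $p_N$ be the maximizing vertex for $N$. In the second let $p_N=uu^\top-I/q$ for a dominant unit eigenvector $u$ of $[N]$. Break ties uniformly. Then $p_N$ is independent of $|N|$, and it has mean zero by permutation symmetry.

The integrand of $\Psi$ minus $\langle p_N,y\rangle$ is nonnegative. For $y\ne0$ it is positive when $\langle p_N,y\rangle\le0$ and $|N|$ is small, because $\psi(y)>0$, respectively $\lambda_{\max}(y)>0$. This event has positive probability, so $\Psi(y)>0$. Convexity and $\Psi(0)=0$ give the claim. ∎

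### 6.2 Estimates common to both propositions

**Parameters.** Put
$$\delta=d^{-c_0/25},\quad\theta=\sqrt{n/d},\quad\kappa=R^2\theta/\sqrt q,\quad\chi=\epsilon^2/R^2,\quad\sigma=\delta^{24}\chi,\quad\tau_1=\delta^{18}\chi.$$
Condition (A) gives
$$\chi\le1,\qquad1\le R^2\theta\le\delta^{25}\epsilon,\qquad\theta\le\epsilon\theta\le\delta^{25}\chi,\qquad n/\sqrt d\le R^2\theta^2\le\delta^{50}.\tag{6}$$

**The labeled sample.** Let $\Pi=I-UU^\top$ and $\Xi=d^{-1/2}(\Pi x_1,\dots,\Pi x_n)$. With probability $1-o(1)$,
$$\|\Xi^\top\Xi-I\|_{\rm op}\le\theta\log d,\qquad\max_{i,j}|(\Xi^\top\Xi-I)_{ij}|\le\frac{\log d}{\sqrt d},\qquad\max_i|U^\top(x_i-\mu_{y_i})|\le\log d.\tag{7}$$
For the first bound, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). The other two follow from Bernstein's inequality, Gaussian tails and a union bound.

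We assume (7) from now on. Using near-orthogonality to keep the labeled residuals comparable is an idea familiar from Chatterji and Long (2021).

**The updates.** For the converged and $J$-step directions, $r$ is symmetric given $X$, so we replace $g$ by its even part in $a$. In every case there are constants $\lambda_g,\lambda_h>0$ such that
$$|g|+|h|\le C(|z|+|a|),\qquad h=\lambda_ha+O(|z|+|a|^2),\tag{8}$$
and $g$ has one of two forms.

- *Type I* (exact *VAT* and *FAT*): $g=\lambda_ga+O(|z|+|a|^2)$.
- *Type II* (all other cases): $|g|\le C|a|^2$ and $g=\lambda_gP(a\circ a)+O(|a|^2(|z|+|a|))$.

These follow from Taylor's theorem. All derivatives of $A$ are bounded, $\nabla^2A(0)=I/K$, and $\nabla^3A(0)[a,a]=P(a\circ a)/K$. For *FAT* we also use $|\nabla L^{\rm true}(z)|\le C|z|$, which holds because this gradient is smooth, bounded, and zero at $0$ by symmetry. Finally, samples with small logits are kept, so
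$$|\mathbb I\,\nabla L^{\rm fake}(y)-y/(K+1)|\le C\min(|y|,|y|^2).$$

Change time to $\tau=\lambda_h\epsilon^2t$, denote $d/d\tau$ by a prime, and put $\gamma=\lambda_h\epsilon^2\theta^2$. With $z_i=Wx_i$ and $\phi_i=\mathbf e_{y_i}-{\rm softmax}(z_i)$, equation (3) becomes
$$W'=F-G,\qquad F=\frac1{\gamma d}\sum_i\phi_ix_i^\top,\qquad G=\frac{\mathbb E[gX^\top+hr^\top]}{\lambda_h\epsilon^2}.$$

**A reference path.** We have $\mathbf e_k-{\rm softmax}(\ell v_k)=\rho(\ell)v_k$, where $\rho(\ell)=\sqrt{Kq}/(q+\exp(\ell\sqrt{K/q}))$. Define $\ell(\tau)$ by
$$\ell'=b-\ell/q,\qquad b=\rho(\ell)/\gamma,\qquad\ell(0)=0.$$
Put $s=\theta\ell/\sqrt q$, $f=\theta b/\sqrt q$, $\eta=\epsilon s$ and $\bar\tau=\min(\tau,1)$.

Since $c/d\le\gamma\le C\delta^{50}$, the function $\ell$ increases to a limit of order $\log d$, and $b$ decreases. Also $s'=f-s/q$, so $\tau f(\tau)\le\int_0^\tau f\le(1+\tau)s$. Hence
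$$b\ge c\log d,\qquad s/q\le f\le2s/\bar\tau,\qquad\eta\le\sigma,\qquad\ell(1)\ge c\log d.\tag{9}$$
The last bound follows from $\rho(\ell(1))\le2\gamma\ell(1)$.

Let $\Upsilon=\sqrt{q/n}\,(v_{y_1},\dots,v_{y_n})$ and $V_0=\Upsilon\Xi^\top$. Then $\Upsilon\Upsilon^\top=I$ and $V_0V_0^\top=I+O(\sigma)$. Define
$$\Delta=W\Pi-sV_0,\quad e=\frac{|\Delta|}s,\quad\tilde z_i=z_i-\ell v_{y_i},\quad m_k=W\mu_k,\quad M^2=\frac1K\sum_k|m_k|^2.$$
Let $(0,T)$ be the maximal interval on which
$$e<\tfrac14,\qquad\max_i|\tilde z_i|<1,\qquad M<\delta^{12}\eta.\tag{10}$$

For fixed $d$, (8) gives $W/\tau\to F(0)$ as $\tau\downarrow0$. Moreover $F(0)\Pi=f(0)V_0$ and $|F(0)\mu_k|\le C\kappa f(0)$. Therefore $e(0+)=0$ and $T>0$. We work on $(0,T)$ and show that each left side in (10) is $o(1)$ times its right side. Continuity then gives $T=\infty$.

**Consequences of (10).** Put $Q=WW^\top$ and $\hat Q=Q/s^2$. Since $|WU|^2=qM^2/R^2\le q\sigma s^2$,
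$$\hat Q=I+(\Delta V_0^\top+V_0\Delta^\top)/s+O(e^2+\sigma),\tag{11}$$
and the eigenvalues of $\hat Q$ lie in $[1/2,2]$. Let $V=Q^{-1/2}W$ and $N=V\xi$, which is standard Gaussian on $\mathcal H$. Then
$$z=m_Y+Q^{1/2}N,\qquad(\mathbb E|z|^2)^{1/2}\le C(M+s)\le C\delta^{12}\eta.\tag{12}$$

Every direction considered has the form $r=\epsilon V^\top u$ with $u\in\mathcal H$ and $|u|=1$, so that $a=\eta\hat Q^{1/2}u$. For the exact direction, this is because the divergence increases strictly along rays in $a$. For the others, it is because $H(x)=W^\top\nabla^2A(z)W$. Put $S=\mathbb E\,uu^\top$.

The vector $\xi-V^\top N$ has mean zero and is independent of $(Y,N,u,g)$. By (8) and (12), $(\mathbb E|g|^2)^{1/2}\le C\eta$, and
$$G=G_\mu+\Lambda W,\qquad G_\mu=\frac{\mathbb E[g\mu_Y^\top]}{\lambda_h\epsilon^2},\qquad\Lambda=\frac{\mathbb E[gN^\top+\epsilon hu^\top]}{\lambda_h\epsilon^2}Q^{-1/2}=S+O(e+\delta^{12}).\tag{13}$$

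With $\tilde u=\hat Q^{1/2}u$, the divergence in (1) equals $\eta^2/(2K)$ times
$$\Phi(\eta,\hat Q,z,u)=2K\int_0^1(1-t)\,\nabla^2A(z+t\eta\tilde u)[\tilde u,\tilde u]\,dt.$$
This function is smooth with bounded derivatives on the range considered, including at $\eta=0$. In particular $\Phi=u^\top\hat Qu+O(\eta+|z|)$. More precisely,
$$\Phi=u^\top\hat Qu+\langle z,\tilde u\circ\tilde u\rangle+\frac\eta3\sum_k\tilde u_k^3+O(\eta^2+|z|^2).\tag{14}$$
The exact direction maximizes $\Phi(\eta,\hat Q,z,\cdot)$, and the converged direction maximizes $\Phi(0,\hat Q,z,\cdot)$. For both, $\langle S,\hat Q\rangle\ge\lambda_{\max}(\hat Q)-C\sigma$.

For the $J$-step direction, $u$ is the normalization of $T_z^JN'$, where $N'=V\xi'$ and $T_z=K\hat Q^{1/2}\nabla^2A(z)\hat Q^{1/2}$. The operator $T_z$ is bounded and equals $\hat Q+O(|z|)$. If $u_0$ is the normalization of $\hat Q^JN'$, then $|u_0-N'/|N'||\le C(e+\sigma)$, and
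$$|u-u_0|\le C|z|,\qquad S=I/q+O(e+\sigma).\tag{15}$$
Since $S-I/q$ is traceless, all three directions satisfy
$$\langle S-I/q,\hat Q\rangle\ge-C(e^2+\sigma).\tag{16}$$

**Lemma 3.** *On $(0,T)$ we have $e+\sigma\le C\delta^{12}$ and $\max_i|\tilde z_i|=o(1)$. If also $\tau\ge\tau_1$, then $e+\sigma\le C\delta^3\bar\tau$.*

**Proof.** [Step 1.] We first bound $e$. With $p={\rm softmax}(z)$,
$$\nabla^2A(z)[a,a]=\sum_{j<k}p_jp_k(a_j-a_k)^2.$$
Within distance $1$ of $\ell v_k$, this Hessian therefore lies between $c\rho I$ and $C\rho I$, where $\rho=\rho(\ell)$. Hence
$$\phi_i=\rho v_{y_i}-A_i\tilde z_i,\qquad c\rho I\preceq A_i\preceq C\rho I.\tag{17}$$
By (7), and because $|WUU^\top x_i|\le CM$ and $\theta M\le s\sigma$,
$$(\tilde z_1,\dots,\tilde z_n)=\sqrt d\,\big(\Delta\Xi+O(s\sigma)\big).\tag{18}$$

The equation $(W\Pi)'=F\Pi-\Lambda W\Pi$, with $\Lambda$ bounded, keeps the rows of $W\Pi$ in the column span of $\Xi$. So $|\Delta\Xi|=(1+o(1))|\Delta|$. Since $F\Pi-fV_0=-(\gamma\sqrt d)^{-1}(A_i\tilde z_i)_{i\le n}\Xi^\top$, we obtain
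$$|F\Pi-fV_0|\le Cbs(e+\sigma),\qquad\langle F\Pi-fV_0,\Delta\rangle\le bs^2(-ce^2+C\sigma e).\tag{19}$$

By (13), $G\Pi=sSV_0+O(s(e+\delta^{12}))$. Then (11) and (16) give
$$\langle G\Pi-sV_0/q,\Delta\rangle=\tfrac{s^2}2\langle S-I/q,\hat Q\rangle+O\big(s^2(e^2+\delta^{12}e+\sigma)\big)\ge-Cs^2(e^2+\delta^{12}e+\sigma).$$
Now $\Delta'=(F\Pi-fV_0)-(G\Pi-sV_0/q)$, $s$ is increasing, and $b\ge c\log d$. For a large constant $C_1$, it follows that
$$(e^2)'\le-e^2+C\delta^{12}e+C\sigma\qquad\text{whenever }e\ge C_1\sigma.$$
For a large $C_2$, the function $C_2(\sigma+\sqrt{\sigma\bar\tau}+\delta^{12}\bar\tau)$ is a supersolution, so it bounds $e$. Both claims on $e$ follow, since $\sigma/\tau_1=\delta^6$.

[Step 2.] By (6) and (7), $\sum_l|\langle x_l,x_i\rangle/d-\mathbb I(l=i)|\le\delta^{12}$. Hence $Fx_i=\phi_i/\gamma+O(\delta^{12}b)$. Also $|G_\mu x_i|\le C\eta/\chi\le C\delta^{24}$. For $y_i=y_j$, the Hessian bound gives
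$$|z_i-z_j|'\le-(cb-C)|z_i-z_j|+C\delta^{12}b,$$
so $|z_i-z_j|\le C\delta^{12}$. By (18), the average of $\tilde z_i$ over a class is $O(\ell(e+\sigma))=o(1)$. Hence every $\tilde z_i$ is $o(1)$. ∎

It remains to control $M$. We have $\sum_km_k=0$ and
$$m_k'=F\mu_k-\frac{\mathbb E[g\langle v_Y,v_k\rangle]}{\lambda_h\chi}-\Lambda m_k,\qquad F\mu_k=\kappa f\,(v_k+o(1)).\tag{20}$$
The second identity uses $\phi_i=\rho(v_{y_i}+o(1))$ and $\langle x_i,\mu_k\rangle=R^2(\langle v_{y_i},v_k\rangle+o(1))$.

### 6.3 Proof of Proposition 1

We show in turn that the singular values equalize, that $u$ is close to a vertex, and that the $m_k$ collapse.

[Step 1.] Let $B$ be the traceless part of $\hat Q$. We claim that
$$|B|\le\delta\eta\qquad\text{for }\tau\ge2\tau_1.\tag{21}$$
By (19), $bs=f\ell$, and $|FU||WU|\le Cf\theta M\le Cfs\sigma$,
$$FW^\top=fs\big(I+O((e+\sigma)\log d)\big).$$
By (13) and Lemma 3, $GW^\top=s^2(S+O(\delta^{12}))$. Substitute these into
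$$\hat Q'=(W'W^\top+WW'^\top)/s^2-2(f/s-1/q)\hat Q.$$
Using $f/s\le2/\bar\tau$ and Lemma 3, we get
$$\hat Q'=-2(S-I/q)+O(\delta^3\log d)\qquad\text{for }\tau\ge\tau_1.\tag{22}$$

From (14) at $z=0$ and the Lipschitz bound in $z$,
$$\Phi={\rm tr}\,\hat Q/q+u^\top Bu+\frac\eta3\sum_ku_k^3+O(\delta^{12}\eta+|z|).\tag{23}$$
Suppose $|B|\ge\delta\eta$. Both parts of Lemma 1, together with (12), give
$$\langle S,B\rangle\ge c\delta|B|-C\delta^{12}\eta\ge c\delta|B|/2.$$
By (22), $|B|$ then decreases at rate at least $c'\delta$. Since $|B(\tau_1)|\le C\delta^3\tau_1$ and $\eta$ is increasing, (21) follows.

[Step 2.] Let $\tau\ge2\tau_1$. Fix disjoint closed spherical caps centred at the $v_k$, and let $\Phi_k(z)$ be the maximum of $\Phi$ over the $k$th cap.

Suppose $|z|\le\delta\eta$, an event of probability $1-o(1)$ by (12). By (21), (23), Lemma 1(a) and compactness, each maximizer in the $k$th cap is $v_k+o(1)$. Likewise each global maximizer is within $o(1)$ of some vertex.

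At $u=v_k+o(1)$ we have $\nabla_z\Phi=P(u\circ u)+o(1)=c_Kv_k+o(1)$. Evaluating at the cap maximizers for $0$ and for $z$ bounds $\Phi_k(z)-\Phi_k(0)$ from below and from above. Thus
$$\Phi_k(z)=\Phi_k(0)+c_K\langle v_k,z\rangle+o(|z|).$$

Define $\beta\in\mathcal H$ by
$$c_K\langle v_k,\beta\rangle=\Phi_k(0)-\frac1K\sum_j\Phi_j(0),\qquad k=1,\dots,K.$$
By (21) and (23), $|\beta|\le C\delta\eta$. The exact direction lies in a cap with the largest $\Phi_k(z)$. So for some $k$ it satisfies
$$u=v_k+o(1),\qquad\langle v_k,\beta+z\rangle\ge\psi(\beta+z)-o(|z|).$$
Subtracting $\langle u,Q^{1/2}N\rangle\le\psi(sN)+o(s|N|)$ gives
$$\langle u,\beta+m_Y\rangle\ge\psi(\beta+m_Y+sN)-\psi(sN)-o(|\beta|+|m_Y|+s|N|).$$

Put $Z^2=M^2+|\beta|^2=\mathbb E|\beta+m_Y|^2$. By Cauchy–Schwarz, the event $|z|>\delta\eta$ contributes $o(Z+s)$ to the expectation of either side. Hence
$$\mathbb E\langle u,\beta+m_Y\rangle\ge s\,\mathbb E\Psi\big((\beta+m_Y)/s\big)-o(Z+s).\tag{24}$$

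Next we compute $\beta'$. The function $\Phi_k(0)$ is absolutely continuous in $\tau$, and almost everywhere its derivative is obtained by freezing a maximizer. At that maximizer, $\partial_{\hat Q}\Phi=v_kv_k^\top+o(1)$. Also $0\le\eta'\le2\eta/\tau_1=o(1)$. By (22),
$$\Phi_k(0)'=-2\big(\mathbb E\langle u,v_k\rangle^2-1/q\big)+o(1).$$
For all $j,k$ we have $\langle v_j,v_k\rangle^2-1/q=\frac{K-2}q\langle v_j,v_k\rangle$. Since $u$ is within $o(1)$ of a vertex with probability $1-o(1)$,
$$\beta'=-2\sqrt{K/q}\ \mathbb Eu+o(1).\tag{25}$$

[Step 3.] Define a rate $\Gamma$ and a starting time $\tau_2$ by
$$\Gamma=\frac{\lambda_g\eta}{\lambda_hq\chi},\ \ \tau_2=2\tau_1\quad\text{(Type I)},\qquad\qquad\Gamma=\frac{\lambda_gc_K\eta^2}{\lambda_hq\chi},\ \ \tau_2=1\quad\text{(Type II)}.$$
In both cases $\Gamma/s$ is nondecreasing, and for $\tau\ge\tau_2$,
$$c\eta^2\le\Gamma\le C\delta^{24},\qquad0\le\Gamma'/\Gamma\le4/\tau_1,\qquad\kappa f=o(\Gamma).\tag{26}$$
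For the last bound, (6) and (9) give $\kappa f/\Gamma\le C\delta^7$ in Type I and $\kappa f/\Gamma\le C/\ell\le C/\log d$ in Type II. It also implies $\Gamma/s\to\infty$.

For $\tau\le\tau_2$, (20) and Grönwall's inequality give
$$M\le C(\kappa s+\tau\Gamma)\le C\delta^{18}\eta.\tag{27}$$

For $\tau\ge\tau_2$, the form of $g$ and Step 2 give $\mathbb E|g/(\lambda_hq\chi)-\Gamma u|=o(\Gamma)$. Take the inner product of (20) with $m_k$ and average over $k$. Since $\frac1K\sum_k\langle v_Y,v_k\rangle m_k=m_Y/q$ and $S\succeq0$,
$$(M^2/2)'\le-\Gamma\,\mathbb E\langle u,m_Y\rangle+o(\Gamma M)+C\delta^{12}M^2.\tag{28}$$

Put $w=\Gamma/(2\sqrt{K/q})\le1$ and $\mathcal V=(M^2+w|\beta|^2)^{1/2}$, so that $M\le\mathcal V\le Z$. By (26), (27) and $|\beta|\le C\delta\eta$,
$$\mathcal V\le C\min(\Gamma,\delta^{13}\eta)\qquad\text{at }\tau=\tau_2.\tag{29}$$
Moreover $w'|\beta|^2\le C\Gamma|\beta|\,\delta\eta/\tau_1=o(\Gamma|\beta|)$. As long as $\mathcal V\le\Gamma/\delta$, combining (24), (25) and (28) gives
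$$\mathcal V\mathcal V'\le-\Gamma\Big(s\,\mathbb E\Psi\big((\beta+m_Y)/s\big)-o(Z+s)\Big).$$
Some $k$ has $|\beta+m_k|\ge Z$. By Lemma 2, for each fixed $\zeta>0$ and all large $d$,
$$(\mathcal V/s)'\le-c'_\zeta\,\Gamma/s\qquad\text{whenever }\zeta s\le\mathcal V\le\Gamma/\delta.\tag{30}$$

Take $\zeta=1$. Then $\mathcal V/s$ never exceeds the larger of $1$ and its value at $\tau_2$. By (29), the condition $\mathcal V\le\Gamma/\delta$ persists and $M\le C\delta^{13}\eta$. Together with (27) and Lemma 3, this proves $T=\infty$.

By (29) and (30), $\mathcal V/s\le1$ after a bounded time. Since $\Gamma/s\to\infty$, it falls below any fixed $\zeta$ in a further time $o(1)$ and stays there. So $\sup_{\tau\ge C}M/s=o(1)$.

Finally, ${\rm dist}(\mu_k,\ker W)=|Q^{-1/2}m_k|=o(1)$. Given $Y=k$, the vector $Q^{-1/2}WX$ has law $N(Q^{-1/2}m_k,I)$, which is within $o(1)$ of $N(0,I)$ in total variation. Every rule based on $WX$ therefore has accuracy $1/K+o(1)$. ∎

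### 6.4 Proof of Proposition 2

**Part (a).** Equation (22) holds unchanged. Since $u$ maximizes $\Phi(0,\hat Q,z,\cdot)$, (14) gives
$$u^\top(B+[z])u\ge\lambda_{\max}(B+[z])-C(\delta^{12}|z|+|z|^2).\tag{31}$$
As $B$ is traceless, $\lambda_{\max}(B)\ge c|B|$. Hence $\langle S,B\rangle\ge c|B|-C\delta^{12}\eta$, and (21) follows as before.

Put $Z^2=M^2+|B|^2$. Subtract $u^\top[Q^{1/2}N]u\le\lambda_{\max}([sN])+o(s|N|)$ from (31). With the second function $\Psi$ of Lemma 2, we obtain
$$\mathbb E\,u^\top(B+[m_Y])u\ge s\,\mathbb E\Psi\big((B+[m_Y])/s\big)-o(Z+s).$$

Here $g$ has Type II. Take $\Gamma=\lambda_g\eta^2/(\lambda_hq\chi)$ and $\tau_2=1$, so that (26) and (27) hold. For $\tau\ge1$, (20) and (22) give
$$(M^2/2)'\le-\Gamma\,\mathbb E\,u^\top[m_Y]u+o(\Gamma M)+C\delta^{12}M^2,\qquad(|B|^2/2)'=-2\,\mathbb E\,u^\top Bu+o(|B|).$$

Put $\mathcal V=(M^2+\Gamma|B|^2/2)^{1/2}$. By (21), it satisfies (29), and $\Gamma'|B|^2=o(\Gamma|B|)$. Also
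$$\mathbb E|B+[m_Y]|^2=|B|^2+(1-2/K)M^2\ge Z^2/3.$$
Lemma 2 therefore gives (30), and the rest of the proof of Proposition 1 applies unchanged.

**Part (b).** The even part of $g$ is
$$g(z,a)=\lambda\big(\tfrac12\nabla A(z+a)+\tfrac12\nabla A(z-a)-\nabla A(z)\big).$$
Its derivative in $z$ is $O(|a|^2)$, and its derivative in $a$ is $O(|a|)$. With $a_0=\eta\hat Q^{1/2}u_0$, (15) gives $|g(z,a)-g(0,a_0)|\le C\eta^2|z|$.

The vector $g(0,a_0)$ is independent of $Y$, and $\mathbb Ev_Y=0$. So the middle term of (20) is $O(\eta^2(M+s)/\chi)=o(M+s)$. By (13), (15) and Lemma 3, $\Lambda=I/q+o(1)$. Hence
$$m_k'=\kappa fv_k-m_k/q+o(\kappa f+M+s).$$

Let $\tilde M^2=\frac1K\sum_k|m_k-\kappa sv_k|^2$. Since $s'=f-s/q$, $s\le qf$ and $\kappa\ge q^{-1/2}$,
$$\tilde M'\le-\tilde M/q+o(\kappa f+\tilde M).$$
The limit of $\tilde M/(\kappa s)$ as $\tau\downarrow0$ is $o(1)$, by (20). Fix $\zeta\in(0,1)$. Whenever $\zeta\kappa s\le\tilde M\le2\kappa s$,
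$$(\tilde M-\zeta\kappa s)'\le-\zeta\kappa f+o(\kappa f)<0.$$
Therefore $m_k=\kappa s(v_k+o(1))$ throughout $(0,T)$. In particular $M\le2\kappa s\le2\delta^{25}\eta$, so $T=\infty$.

Given $Y=k$, the difference between the $k$th logit and any other logit is Gaussian. Since $\hat Q=I+o(1)$, its mean divided by its standard deviation is $(1+o(1))\kappa\sqrt{K/(2q)}$, which is at least $\kappa/\sqrt2$ for large $d$. A union bound gives ${\rm err}(W)\le q\exp(-\kappa^2/4)$. As $\kappa^2=nR^4/(qd)$, this is (5). ∎
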